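# On the complexity of monotone multistage stochastic vector variational problems with a variable ordering structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many rounds of scenario subproblems are needed to solve a multistage stochastic vector variational inequality with a variable ordering structure. The problem has $P\ge2$ continuous monotone criteria, finitely many scenarios, fixed compact convex constraints satisfying a linear regularity condition, and ordering cones containing the nonnegative orthant. For fixed $P$, the worst-case number of rounds needed for accuracy $\varepsilon$ has exact order $\varepsilon^{-1}\log(1/\varepsilon)$ if $P=2$, and $\varepsilon^{-(P-1)}$ if $P\ge3$. Computations between rounds are not counted. The upper bound is attained by progressive hedging combined with a search over weights. It gives approximate solutions of Minty type under an openness condition on the cones, and of Stampacchia type for Lipschitz criteria and a closed cone map with pointed values. The lower bound holds, in sufficiently high dimension, for all randomized methods. It needs only two scenarios and a polyhedral ordering structure that is known in advance.

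**Keywords** Multistage stochastic vector variational inequality · Variable ordering structure · Nonanticipativity · Progressive hedging · Oracle complexity

## 1 Introduction

Vector variational inequalities were introduced by Giannessi [13]. Following Yu's theory of domination structures [26], they were later studied with an ordering cone that depends on the decision; see [7, 12]. In a different direction, Rockafellar and Wets [21] formulated scalar variational inequalities for decisions that respond, stage by stage, to increasing information. Under monotonicity these problems can be solved by progressive hedging, which treats each scenario separately; see [20] and, for recent developments, [27].

Molho and Scopelliti [17] joined the two theories. They introduced multistage stochastic vector quasi-variational problems with a variable ordering structure and proved the existence of solutions. They left open how to extend progressive hedging to such problems. If the cone is constant, it is enough to fix a weight in its dual and solve one scalar problem. If the cone varies, the admissible weights depend on the unknown solution.

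To our knowledge, the cost of this dependence has not been determined, even for deterministic vector variational inequalities. For one monotone Lipschitz operator, the first-order complexity has order $\varepsilon^{-1}$ [11, 18, 19]. Complexity results in multiobjective optimization, such as [5, 22], concern a constant cone. For variable cones, convergent methods are available in vector optimization [4, 12], but we know of no matching complexity bounds.

This paper settles the question for monotone criteria, fixed linearly regular constraints, and cones that contain the nonnegative orthant. We count *rounds*, in each of which one subproblem per scenario is solved. For a fixed number $P$ of criteria, the worst-case number of rounds needed for accuracy $\varepsilon$ has exact order

$$N_P(\varepsilon):=\begin{cases}\varepsilon^{-1}\log(1/\varepsilon)&\text{if }P=2,\\ \varepsilon^{-(P-1)}&\text{if }P\ge3.\end{cases}$$

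Thus a second criterion costs a logarithmic factor, and from the third criterion on each one raises the exponent by one. Theorem 1 gives the upper bound under either of two continuity conditions on the cones. For normalized data, its constant depends on the numbers of scenarios, stages and variables only through the regularity constants. Theorem 2 gives the lower bound, in high dimension, for all randomized methods. Theorem 3 shows that solving the scalarized problems for all weights has exact order $\varepsilon^{-P}$.

The upper bound combines Halpern's iteration [11, 16] with the divide-and-conquer search for fixed points of [8, 14]. For two criteria it resembles the parametric bisection used for rank-one games in [1]. The main contribution is the lower bound, which shows that the cost of the search and the cost of a scalar problem *multiply*. Neither warm starts nor updating the weights along the iterations can improve the order. This is so even when the ordering is known and every decision admits a set of weights of fixed positive width.

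The proof uses the fixed point lower bound of Chen and Teng [9]. It also borrows the splitting of a chain between two oracles from [2, 25], and the gradual exposure of a random rotation from matrix-vector lower bounds such as [24]. Randomized lower bounds for a single linear system are proved in [10, 23]. Here we need, in addition, a monotone family that turns nearby weights into different linear systems, and an estimate showing that these systems cannot share their cost.

We do not treat the nonmonotone or set-valued operators and the moving constraint sets allowed in [17]. Without monotonicity, or with moving constraints, even the scalar problem contains Brouwer's problem in the full dimension of the decision space.

The paper is organized as follows. Section 2 collects the tools and the multistage framework. Section 3 introduces the vector problem, its extensive form and the class of methods. Sections 4 and 5 prove the upper and the lower bounds. Section 6 gives an application to vector Nash equilibria, and Section 7 concludes.

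## 2 Preliminary notions

We write $|\cdot|$ for the Euclidean norm, $e_j$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, and $[m]:=\{1,\dots,m\}$. The projection onto a closed convex set $S$ is $\Pi_S$. A set-valued map is *closed* if its graph is closed. We set

$$q_1(m):=\log m,\qquad q_d(m):=m^{d-1}\quad(d\ge2).$$

We use three known results.

**(R1)** (Lieder [16].) Let $H$ be a nonexpansive map of a Hilbert space with a fixed point $z^*$. If $z_0=0$ and $z_{k+1}=\frac{k+1}{k+2}H(z_k)$, then $\|z_k-H(z_k)\|\le2\|z^*\|/(k+1)$. By induction one also has $\|z_k-z^*\|\le\|z^*\|$.

**(R2)** (Cellina and Lasota [6].) Let $Q\subset\mathbb R^d$ be a cube. Let $\Gamma:Q\rightrightarrows\mathbb R^d$ be upper semicontinuous, with nonempty convex compact values and no fixed point on $\partial Q$. The degree of $\mathrm{id}-\Gamma$ on $Q$ depends only on $\Gamma|_{\partial Q}$, and it equals $1$ if $\Gamma(Q)\subset\operatorname{int}Q$. It is additive over a subdivision into cubes with no fixed point on their boundaries. If it is nonzero, $\Gamma$ has a fixed point.

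A map $f:[m]^d\to\{0,\pm e_1,\dots,\pm e_d\}$ is a *discrete Brouwer function* if $b+f(b)\in[m]^d$ for all $b$, and $f$ never takes opposite nonzero values at points $b,b'$ with $|b-b'|_\infty\le1$.

**(R3)** (Chen and Teng [9, Theorem 2.2].) There is $c_d>0$ such that the following holds for large $m$. Suppose that a randomized algorithm makes at most $q$ evaluations and, for every discrete Brouwer function $f$ on $[m]^d$, evaluates $f$ at a zero with probability at least $1/2$. Then $q\ge c_dq_d(m)$.

For $d\ge2$, [9] bounds the expected number of evaluations needed to find a zero, and (R3) follows by repeating the algorithm until it succeeds. For $d=1$, consider the $m$ functions $b\mapsto\operatorname{sign}(b^*-b)$. A deterministic algorithm succeeds on fewer than $2^q$ of them, so averaging gives $2^q\ge m/2$.

### 2.1 Information structure and functional space

Let $\Omega$ be a finite set of scenarios with probabilities $\pi(\omega)>0$. The information at stages $t=0,\dots,T$ is given by successively finer partitions of $\Omega$, the first one being trivial. Let $\mathcal L_G$ be the space of maps $x=(x_0,\dots,x_T):\Omega\to\mathbb R^G$, with

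$$\langle\langle x,y\rangle\rangle:=\sum_{\omega\in\Omega}\pi(\omega)\langle x(\omega),y(\omega)\rangle$$

and the associated norm $\|\cdot\|$. The *nonanticipativity subspace* $\mathcal N$ consists of those $x$ for which each $x_t$ is constant on the cells of the $t$-th partition. We put $\mathcal M:=\mathcal N^\perp$. Given compact convex sets $K(\omega)\subset\mathbb R^G$, let

$$\mathcal K:=\{x\in\mathcal L_G:x(\omega)\in K(\omega)\ \ \forall\omega\in\Omega\},\qquad X:=\mathcal K\cap\mathcal N.$$

We assume that $X\neq\emptyset$.

## 3 Multistage stochastic vector variational problems

### 3.1 Variable ordering structures

Let $P\ge2$ and $d:=P-1$. A *variable ordering structure* is a map $\mathcal D:X\rightrightarrows\mathbb R^P$ whose values are closed convex cones with $\mathbb R^P_+\subseteq\mathcal D(x)\ne\mathbb R^P$. It plays the role of $\mathcal D(\mathcal C(\cdot))$ in [17].

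Let $\Delta$ be the unit simplex of $\mathbb R^P$. We identify $\lambda\in\Delta$ with $(\lambda_1,\dots,\lambda_d)\in[0,1]^d$ and measure distances between weights in $\mathbb R^d$. The set of *admissible weights*

$$\Lambda(x):=\{\lambda\in\Delta:\langle\lambda,z\rangle\ge0\ \ \forall z\in\mathcal D(x)\}$$

is nonempty, convex and compact. By separation,

$$z\notin-\operatorname{int}\mathcal D(x)\iff\max_{\lambda\in\Lambda(x)}\langle\lambda,z\rangle\ge0.\tag{1}$$

The following two conditions will be used separately. The first is Assumption A.1 of [17].

**Assumptions A**

(A.1) For each $z\in\mathbb R^P$, the set $\{x\in X:z\in\operatorname{int}\mathcal D(x)\}$ is open in $X$.

(A.2) $\mathcal D$ is closed and its values are pointed.

**Definition 1** Let $\eta\in(0,1]$. We call $\mathcal D$ *$\eta$-regular* if there is a continuous map $w:X\to\Delta$ such that $\lambda\in\Lambda(x')$ whenever $\lambda\in\Delta$ and $x,x'\in X$ satisfy $|\lambda-w(x)|\le\eta$ and $\|x-x'\|\le\eta$.

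**Lemma 1** *Under (A.1), $\Lambda$ is closed. Under (A.2), $\mathcal D$ is $\eta$-regular for some $\eta$.*

*Proof* Assume (A.1), and let $(x_k,\lambda^k)\to(x,\lambda)$ with $\lambda^k\in\Lambda(x_k)$. Any $z\in\operatorname{int}\mathcal D(x)$ belongs to $\mathcal D(x_k)$ for large $k$, so $\langle\lambda,z\rangle\ge0$. Such points $z$ are dense in $\mathcal D(x)$, hence $\lambda\in\Lambda(x)$.

Assume (A.2). Let $O$ be the set of pairs $(x,\lambda)\in X\times\Delta$ such that $\langle\lambda,z\rangle>0$ for every unit vector $z\in\mathcal D(x)$. Since $\mathcal D$ is closed, $O$ is open in $X\times\Delta$. Its section over each $x$ is convex, and it is nonempty by pointedness. A partition of unity gives a continuous $w$ with graph in $O$. This graph is compact, so a uniform neighborhood of it lies in $O$. □

### 3.2 Vector variational formulations

For each $\omega$, let $\Phi(\omega,\cdot):K(\omega)\to\mathbb R^{P\times G}$ have rows $\Phi_p(\omega,\cdot)$. We write $\Phi_p(x)(\omega):=\Phi_p(\omega,x(\omega))$ and

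$$\langle\langle\Phi(x),y\rangle\rangle_P:=\big(\langle\langle\Phi_p(x),y\rangle\rangle\big)_{p=1}^P,\qquad F_\lambda:=\sum_{p=1}^P\lambda_p\Phi_p.$$

**Assumptions B**

(B.1) Each $\Phi_p(\omega,\cdot)$ is continuous and monotone on $K(\omega)$.

(B.2) $\|x\|\le1$ and $\|\Phi_p(x)\|\le1$ for all $x\in\mathcal K$ and all $p$.

(B.3) For some $\gamma\ge1$, $\operatorname{dist}(x,X)\le\gamma\|\Pi_{\mathcal M}x\|$ for all $x\in\mathcal K$.

(B.4) $\|\Phi_p(x)-\Phi_p(x')\|\le\|x-x'\|$ for all $x,x'\in\mathcal K$ and all $p$.

The constants in (B.2) and (B.4) are normalizations. Condition (B.3) holds for some $\gamma$ if $\mathcal K$ is polyhedral or its relative interior meets $\mathcal N$ [3]. It holds with $\gamma=1$ if $K(\omega)=\prod_tK_t(\omega)$ with $K_t$ known at stage $t$, because then $\Pi_{\mathcal N}\mathcal K\subseteq\mathcal K$. By (B.2),

$$\|F_\lambda(x)-F_{\lambda'}(x)\|\le2d\,|\lambda-\lambda'|\qquad\forall x\in\mathcal K.\tag{2}$$

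**Definition 2** Let $\varepsilon\ge0$. A point $\bar x\in X$ is an *$\varepsilon$-solution* (of Stampacchia type) if

$$\langle\langle\Phi(\bar x),x-\bar x\rangle\rangle_P+\varepsilon\mathbf 1\notin-\operatorname{int}\mathcal D(\bar x)\qquad\forall x\in X.\tag{3}$$

It is a *Minty $\varepsilon$-solution* if (3) holds with $\Phi(x)$ in place of $\Phi(\bar x)$.

For $\varepsilon=0$, (3) is the *basic form* of [17]. By (1) and (B.1), every $\varepsilon$-solution is a Minty $\varepsilon$-solution. Linear scalarization, as in [15], and the multiplier rule of [21] give an equivalent extensive form.

**Proposition 1** *Let (B.2) and (B.3) hold, and let $\bar x\in X$.*

(i) *If $\lambda\in\Delta$ and $\langle\langle F_\lambda(\bar x),x-\bar x\rangle\rangle\ge0$ for all $x\in X$, there is $\rho\in\mathcal M$ with $\|\rho\|\le\gamma$ such that*

$$\langle F_\lambda(\omega,\bar x(\omega))+\rho(\omega),y-\bar x(\omega)\rangle\ge0\qquad\forall\omega\in\Omega,\ \forall y\in K(\omega).\tag{4}$$

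(ii) *The point $\bar x$ solves the basic form if and only if (4) holds for some $\lambda\in\Lambda(\bar x)$ and $\rho\in\mathcal M$.*

*Proof* (i) For $x\in\mathcal K$, comparison with $\Pi_Xx$ gives $\langle\langle F_\lambda(\bar x),x-\bar x\rangle\rangle\ge-\gamma\|\Pi_{\mathcal M}x\|$. Hence

$$\min_{x\in\mathcal K}\ \max_{\rho\in\mathcal M,\ \|\rho\|\le\gamma}\langle\langle F_\lambda(\bar x)+\rho,x-\bar x\rangle\rangle\ge0.$$

The minimax theorem provides one $\rho$ that works for all $x\in\mathcal K$. Varying $x$ in a single scenario gives (4).

(ii) By (1) and the minimax theorem, $\bar x$ solves the basic form exactly when the hypothesis of (i) holds for some $\lambda\in\Lambda(\bar x)$. That hypothesis implies (4) by (i), and it follows from (4) by taking expectations. □

### 3.3 Scenario decomposition methods

**Definition 3** A *scenario decomposition method* knows all the data except $\Phi$, which it accesses through *calls*. In a call to scenario $\omega$, it does one of two things:

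- it chooses a point $y\in K(\omega)$; or
- it chooses $\lambda\in\Delta$, $r\ge0$ and $z\in\mathbb R^G$, and receives a solution $y\in K(\omega)$ of

$$\langle F_\lambda(\omega,y)+ry-z,y'-y\rangle\ge0\qquad\forall y'\in K(\omega).\tag{5}$$

In both cases it also receives the matrix $\Phi(\omega,y)$. A *round* consists of at most one call to each scenario. The choices may be adaptive and randomized, and all other computations are free.

This class contains first-order methods, as well as progressive hedging with arbitrary rules for the weights, the multipliers and the scalar penalty parameters.

## 4 Progressive hedging approach

We first fix the weight and consider progressive hedging with Halpern's anchoring.

**Lemma 2** *Let (B.1)–(B.3) hold. For each $n\ge1$ and $\lambda\in\Delta$, one can compute in $n$ rounds a point $x_n(\lambda)\in X$ such that:*

(i) *$\langle\langle F_\lambda(x),x-x_n(\lambda)\rangle\rangle\ge-40\gamma^2/n$ for all $x\in X$;*

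(ii) *under (B.4), the same inequality holds with $F_\lambda(x_n(\lambda))$ in place of $F_\lambda(x)$;*

(iii) *$\|x_n(\lambda)-x_n(\lambda')\|\le2dn\,|\lambda-\lambda'|$.*

*Proof* For $z\in\mathcal L_G$, let $J_\lambda(z)\in\mathcal K$ be obtained by solving (5) in each scenario, with $r=1$ and $z(\omega)$. This takes one round, and the solution is unique. Put

$$H_\lambda(z):=\Pi_{\mathcal N}J_\lambda(z)+\Pi_{\mathcal M}(z-J_\lambda(z)).$$

For $z=x-\rho$, with $x\in\mathcal N$ and $\rho\in\mathcal M$, this is the progressive hedging step of [20]. Let $\delta z$ be a difference of two arguments and $\delta J$ the difference of their images under $J_\lambda$. Monotonicity gives $\langle\langle\delta z-\delta J,\delta J\rangle\rangle\ge0$. Thus $\|\delta J\|^2+\|\delta z-\delta J\|^2\le\|\delta z\|^2$, and $H_\lambda$ is nonexpansive.

The variational inequality for $F_\lambda$ on $X$ has a solution $x^*$. With the multiplier $\rho$ of Proposition 1(i), the point $z^*:=x^*-\rho$ is fixed by $H_\lambda$, and $\|z^*\|\le2\gamma$.

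Run the iteration (R1), and put $z:=z_{n-1}$, $y:=J_\lambda(z)$ and $x_n(\lambda):=\Pi_Xy$. Since $z-H_\lambda(z)=\Pi_{\mathcal N}(z-y)+\Pi_{\mathcal M}y$, both terms on the right have norm at most $4\gamma/n$. Also $\|z\|\le4\gamma$. For $x\in X$, (5) gives

$$\langle\langle F_\lambda(y),y-x\rangle\rangle\le\langle\langle\Pi_{\mathcal N}(z-y),y-x\rangle\rangle+\langle\langle z-y,\Pi_{\mathcal M}y\rangle\rangle\le\frac{4\gamma}n(3+4\gamma)\le\frac{28\gamma^2}n.$$

By (B.3), $\|x_n(\lambda)-y\|\le4\gamma^2/n$. Monotonicity and (B.2) now give (i), with an additional error of at most $4\gamma^2/n$. Conditions (B.2) and (B.4) give (ii), with an additional error of at most $12\gamma^2/n$.

Finally, (2) and monotonicity give, for every $z$,

$$\|H_\lambda(z)-H_{\lambda'}(z)\|=\|J_\lambda(z)-J_{\lambda'}(z)\|\le2d\,|\lambda-\lambda'|.$$

By induction, the $k$-th iterates for $\lambda$ and $\lambda'$ differ by at most $2dk|\lambda-\lambda'|$. Since $J_\lambda$ and $\Pi_X$ are nonexpansive, (iii) follows. □

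Next we search for the weight.

**Lemma 3** *Let $\Lambda':X\rightrightarrows\Delta$ be a known closed map with nonempty convex values. Let $\chi:\Delta\to X$ be arbitrary, and let $m\ge2$ be a power of two. With $O(q_d(m))$ evaluations of $\chi$, one can find $\bar\lambda\in\Delta$ and a convex combination $\bar x$ of computed values $\chi(\lambda^v)$ such that*

$$\bar\lambda\in\Lambda'(\bar x),\qquad|\lambda^v-\bar\lambda|\le3d/m\quad\text{for all the }\lambda^v\text{ used in }\bar x.$$

*The implied constant depends only on $d$.*

*Proof* Divide $Q:=[-1,2]^d$ into $m^d$ equal cells, and put $\lambda^v:=\Pi_\Delta v$ for each vertex $v$. Let $\tilde x:Q\to X$ be the cellwise multilinear interpolation of the values $\chi(\lambda^v)$. The map $\Gamma:=\Lambda'\circ\tilde x$ satisfies the hypotheses of (R2), and the degree on $Q$ is $1$.

Suppose that a cube with $2k$ cells per side has nonzero degree. Split it into $2^d$ equal cubes, and evaluate $\chi(\lambda^v)$ for the $O(k^{d-1})$ vertices on their boundaries. This determines $\Gamma$ on those boundaries. If $\Gamma$ has a fixed point there, stop. Otherwise the degrees of the smaller cubes are determined, and we continue with one whose degree is nonzero. On a single cell, $\Gamma$ is completely known and has a fixed point.

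Summing over $k=m/2,m/4,\dots,1$ gives $O(q_d(m))$ evaluations. Let $\bar\lambda$ be the fixed point found and $\bar x:=\tilde x(\bar\lambda)$. The vertices used in $\bar x$ lie within $3\sqrt d/m$ of $\bar\lambda\in\Delta$, and so do their projections. □

**Theorem 1** *Let (B.1)–(B.3) hold and let $\varepsilon\in(0,1/2]$.*

(i) *Under (A.1), a deterministic scenario decomposition method finds a Minty $\varepsilon$-solution in at most $C\,N_P(\varepsilon)$ rounds, where $C$ depends only on $P$ and $\gamma$.*

(ii) *Suppose that (B.4) holds and that $\mathcal D$ is $\eta$-regular, as it is for some $\eta$ under (A.2). Then such a method finds an $\varepsilon$-solution in at most $C\,N_P(\varepsilon)$ rounds, where $C$ depends only on $P$, $\gamma$ and $\eta$.*

*Proof* Let $n:=\lceil80\gamma^2/\varepsilon\rceil$. We apply Lemma 3 with $\chi=x_n$.

(i) Take $\Lambda'=\Lambda$, which is closed by Lemma 1, and the least power of two $m\ge24d^2/\varepsilon$. By Lemma 2(i) and (2),

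$$\langle\langle F_{\bar\lambda}(x),x-x_n(\lambda^v)\rangle\rangle\ge-\frac\varepsilon2-\frac{12d^2}m\ge-\varepsilon\qquad\forall x\in X.$$

The left side is affine in $x_n(\lambda^v)$, so the inequality also holds for $\bar x$. Since $\bar\lambda\in\Lambda(\bar x)$, (1) shows that $\bar x$ is a Minty $\varepsilon$-solution.

(ii) Take $\Lambda'(x)=\{w(x)\}$ and the least power of two $m\ge12d^2n/\eta$. Fix one of the weights $\lambda^v$ used in $\bar x$. Then $|\lambda^v-w(\bar x)|\le\eta$, and Lemma 2(iii) gives $\|x_n(\lambda^v)-\bar x\|\le12d^2n/m\le\eta$. Hence $\lambda^v\in\Lambda(x_n(\lambda^v))$. By Lemma 2(ii) and (1), $x_n(\lambda^v)$ is an $\varepsilon$-solution.

In both cases the number of rounds is $O(n\,q_d(m))=O(N_P(\varepsilon))$. □

**Remark 1** In case (i), every cluster point of the outputs as $\varepsilon\to0$ solves the basic form. Indeed, along a subsequence the weights $\bar\lambda$ converge to a weight that is admissible at the limit, and Minty's lemma applies to the corresponding scalar problem.

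## 5 Lower complexity bounds

We fix the following constants, which depend only on $P$:

$$\tau:=\frac{8^{-d}}4,\qquad\sigma:=\frac\tau{24},\qquad\zeta:=\frac{\sigma\tau}d,\qquad\alpha:=\frac1{4P},\qquad\varepsilon_0:=\frac{\zeta^2}8.$$

Let $n\ge1600/\tau^2$ and $\ell\ge n$ be integers, and put

$$\mu:=1/n,\qquad\beta:=1-\mu,\qquad m:=\lfloor\alpha\tau n/4\rfloor.$$

Complex spaces are regarded as real Euclidean spaces. Spans, dimensions and orthogonality are understood over $\mathbb R$, while tensor products are complex.

### 5.1 A family of two-scenario problems

The decision has three blocks $(u,y,\theta)$. The block $u$ concentrates on a few coordinates that locate $\lambda$ to precision $O(1/n)$. The block $y$ makes each of these coordinates expensive to reach. The block $\theta$ reports the corresponding values of a discrete Brouwer function to the ordering structure.

Let $A:=\{-n,\dots,2n-1\}$ and $h:=\sqrt\mu\,\mathbf 1\in\mathbb C^A$. For $t\in[0,1]$, define

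$$Q_t:=\operatorname{diag}\big(\mu+\mathrm i(t-a/n)\big)_{a\in A}+hh^*,\qquad g(t):=\sqrt\mu\,Q_t^{-1}h.$$

The inverse exists because the Hermitian part of $Q_t$ is positive definite.

**Lemma 4** *For every $t\in[0,1]$,*

$$|g(t)|\le\tfrac12,\qquad|g_a(t)|\le\big(1+(nt-a)^2\big)^{-1/2}\quad\forall a\in A,\qquad\max_{a\in A}|g_a(t)|\ge\tfrac18.$$

*Proof* Put $p_a:=(1+\mathrm i(nt-a))^{-1}$ and $S:=\sum_ap_a$. Then $Q_tp=\sqrt\mu\,(1+S)h$, so $g(t)=p/(1+S)$. The identity $\operatorname{Re}S=|p|^2$ gives the first two bounds.

The real and imaginary parts of $x\mapsto(1+\mathrm ix)^{-1}$ each have total variation $2$ on $\mathbb R$. Hence $\operatorname{Re}S$ and $\operatorname{Im}S$ differ by at most $2$ from the corresponding integrals over $[nt-2n,nt+n]$. These integrals have absolute values at most $\pi$ and $\log2$. Therefore $|1+S|^2\le(3+\pi)^2+(2+\log2)^2<49$. For an integer $a$ nearest to $nt$, we obtain $|g_a(t)|\ge2/(7\sqrt5)>1/8$. □

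Let $E:=\mathbb C^{A^d}$ and $Y:=E^{\ell+1}$. The variables are

$$u=(u^1,\dots,u^d)\ \text{ with }u^j\in\mathbb C^{A^j},\qquad y=(y_0,\dots,y_\ell)\in Y,\qquad\theta\in\mathbb R^d.$$

There are two equally likely scenarios $s=1,2$, and all variables are decided at the initial stage. In both scenarios, $K(s)$ is the product of the closed unit balls for $u$, $y$ and $\theta$. We identify $X$ with this product. Condition (B.3) holds with $\gamma=1$.

Let $Ry:=(0,y_0,\dots,y_{\ell-1})$. Let $\Pi_1$ and $\Pi_2$ be the projections of $Y$ onto the entries of even and of odd index, respectively, and put $R_s:=R\Pi_s$. Then $R_1+R_2=R$ and $R_s^2=0$. Let $\iota:E\to Y$ be the embedding as the entry of index $0$. Define $B:Y\to E$ by

$$By:=\frac{2\sqrt n}Z\sum_{i=0}^\ell\beta^iy_i,\qquad Z:=\sum_{i=0}^\ell\beta^{2i}.$$

Since $\ell\ge n$, we have $2n/5\le Z\le n$. Hence

$$\|B\|\le4,\qquad2\sqrt n/Z\le5/\sqrt n.\tag{6}$$

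An index $a\in A^d$ is *active at $y$* if $|(By)_a|>\tau$. Define $b(a)\in[m]^d$ by letting $b_j(a)$ be the element of $[m]$ nearest to $\lceil\tau(a_j-3\alpha n/2)/4\rceil$. For a discrete Brouwer function $f$ on $[m]^d$, put

$$\Psi(y):=\sigma\sum_{a\in A^d}\big(|(By)_a|-\tau\big)_+\,f(b(a)).$$

At most $16/\tau^2$ indices are active at a point of the unit ball. By the Cauchy–Schwarz inequality, $\Psi$ is Lipschitz on that ball with constant $4\sqrt{32}\,\sigma/\tau\le1$. Since $\Psi(0)=0$, it takes values in the unit ball there.

With $u^0:=1$, we define the components of $F_\lambda(s,(u,y,\theta))$ as follows:

$$\begin{aligned}u^j:&\quad(I\otimes Q_{\lambda_j})u^j-\sqrt\mu\,u^{j-1}\otimes h\qquad(j=1,\dots,d),\\ y:&\quad y-2\beta R_sy-(s-1)\sqrt\mu\,\iota u^d,\\ \theta:&\quad\mu\,(\theta-\Psi(y)).\end{aligned}\tag{7}$$

This expression is affine in $\lambda$. The criteria $\Phi_p$ are its values at the vertices of $\Delta$.

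Let $\mathcal O$ be the group of orthogonal maps of $Y$ that fix $\iota E$ pointwise. For $U\in\mathcal O$, the operator $\Phi^{f,U}$ is obtained from (7) by replacing $R_s$ with $UR_sU^{-1}$ and $\Psi$ with $\Psi\circ U^{-1}$. This is an orthogonal change of the variable $y$.

Finally, we define the ordering structure by

$$w_j(\theta):=\alpha\big(2+\Pi_{[-1,1]}(\theta_j/\zeta)\big),\qquad\Lambda(x):=\{\lambda\in\Delta:|\lambda_j-w_j(\theta)|\le\alpha/2,\ j=1,\dots,d\},\tag{8}$$

and we let $\mathcal D(x)\subset\mathbb R^P$ be the dual cone of $\Lambda(x)$. The set $\Lambda(x)$ is a cube of side $\alpha$ in the interior of $\Delta$, and its center is a Lipschitz function of $\theta$. Hence $\mathcal D$ has polyhedral values, satisfies (A.1) and (A.2), and is $\eta$-regular with $\eta$ depending only on $P$. As a function of $\theta$, it does not depend on $n$, $\ell$, $f$ or $U$.

**Lemma 5** *Each operator (7) is monotone, $8$-Lipschitz and bounded by $16$ on $K(s)$. The average over $s$ of its $(u,y)$-components is an affine map $L_\lambda$ of $v=(u,y)$, strongly monotone with modulus $\mu/2$. This map vanishes at the feasible point $v(\lambda)$ given by*

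$$u^j(\lambda)=g(\lambda_1)\otimes\dots\otimes g(\lambda_j),\qquad y_i(\lambda)=\frac{\beta^i}{2\sqrt n}\,u^d(\lambda).$$

*Moreover, $By(\lambda)=u^d(\lambda)$.*

*Proof* Consider the quadratic form of the linear part in $(u,y)$, for which $u^0$ is replaced by $0$. With $t_j:=|(I\otimes h^*)u^j|$, the block $u^j$ contributes at least

$$\mu|u^j|^2+t_j^2-\sqrt\mu\,|u^{j-1}|\,t_j\ge\mu|u^j|^2-\tfrac\mu4|u^{j-1}|^2.$$

The map $R_s$ links disjoint pairs of entries, and $R_2$ does not involve $y_0$. Thus $2\langle R_sy,y\rangle\le|y|^2-(s-1)|y_0|^2$. Since $\beta\ge1/2$, the block $y$ contributes at least

$$\mu|y|^2+(s-1)\big(\beta|y_0|^2-\sqrt\mu\,|u^d||y_0|\big)\ge\mu|y|^2-\tfrac\mu2|u^d|^2.$$

The total is at least $\frac\mu2|u|^2+\mu|y|^2$. For differences $\delta\theta$ and $\delta y$, the block $\theta$ contributes at least $\mu|\delta\theta|^2-\mu|\delta\theta||\delta y|\ge-\frac\mu4|\delta y|^2$. Both monotonicity claims follow.

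The diagonal blocks of (7) have norm at most $6$, and the couplings of consecutive blocks are $2$-Lipschitz. The value at the origin has norm at most $2$. This gives the Lipschitz constant $8$ and the bound $8\sqrt3+2<16$.

The identities for $v(\lambda)$ follow by substitution. Feasibility follows from $|u(\lambda)|^2\le\sum_{j\ge1}4^{-j}$ and $|y(\lambda)|^2=Z|u^d(\lambda)|^2/(4n)$. □

**Lemma 6** *Consider the problem with operator $\Phi^{f,U}$, and let $\bar x=(\bar u,\bar y,\bar\theta)\in X$.*

(i) *Let $\lambda\in\Delta$. Suppose that $\langle\langle F_\lambda(x),x-\bar x\rangle\rangle\ge-\varepsilon_0/n$ for all $x\in X$ whose last block is $\bar\theta$. Then $|(BU^{-1}\bar y)_a|\ge3\tau$ for some $a$, and every index $a$ active at $U^{-1}\bar y$ satisfies $|a-n\lambda|_\infty<2/\tau$.*

(ii) *If $\bar x$ is a Minty $(\varepsilon_0/n)$-solution for the ordering (8), then $f(b(a))=0$ for some index $a$ active at $U^{-1}\bar y$.*

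*Proof* We may assume that $U=I$. Put $\bar v:=(\bar u,\bar y)$.

(i) Test with $v=(\bar v+v(\lambda))/2$. By Lemma 5,

$$-\frac{\varepsilon_0}n\le\langle L_\lambda(v),v-\bar v\rangle\le-\frac\mu8|\bar v-v(\lambda)|^2.$$

Thus $|\bar v-v(\lambda)|\le\zeta$, and $|B\bar y-u^d(\lambda)|\le4\zeta\le\tau/2$. By Lemma 4, some entry of $u^d(\lambda)$ has modulus at least $8^{-d}=4\tau$, which gives the first claim. If $a$ is active, then $|u^d_a(\lambda)|>\tau/2$, and Lemma 4 gives the second claim.

(ii) By (1), $\max_{\lambda\in\Lambda(\bar x)}\langle L_\lambda(v),v-\bar v\rangle\ge-\varepsilon_0/n$ for all feasible $v$. This pairing is convex in $v$, because $L_\lambda$ is affine and monotone, and it is affine in $\lambda$. By the minimax theorem, the hypothesis of (i) holds for some $\lambda\in\Lambda(\bar x)$.

Now test with $(\bar v,(\bar\theta+\Psi(\bar y))/2)$. Every criterion gives the value $-\frac\mu4|\bar\theta-\Psi(\bar y)|^2$. Hence

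$$|\bar\theta-\Psi(\bar y)|\le\zeta.\tag{9}$$

By (i), any two active indices satisfy $|a-a'|_\infty<4/\tau$, so $|b(a)-b(a')|_\infty\le1$. The corresponding values of $f$ therefore do not cancel in $\Psi(\bar y)$. Suppose that none of them is zero. By (i), $|\Psi(\bar y)|_1\ge2\sigma\tau$, so $|\Psi_j(\bar y)|\ge2\zeta$ for some $j$.

If $\Psi_j(\bar y)\ge2\zeta$, some active $a$ has $f(b(a))=e_j$. By (9) and (8), $\lambda_j\ge5\alpha/2$. Then $a_j>5\alpha n/2-2/\tau$, which forces $b_j(a)=m$.

If $\Psi_j(\bar y)\le-2\zeta$, some active $a$ has $f(b(a))=-e_j$. Now $\lambda_j\le3\alpha/2$ and $a_j<3\alpha n/2+2/\tau$, which forces $b_j(a)=1$.

Both cases contradict $b(a)+f(b(a))\in[m]^d$. □

### 5.2 The cost of activating indices

The next lemma is the central estimate. It says that each active index costs of order $n$ calls, however the calls are mixed.

**Lemma 7** *Let $k,k'\ge1$, and let $\ell$ be sufficiently large in terms of $P$, $n$, $k$ and $k'$. Fix $f$ and a method that makes at most $k$ calls to $\Phi^{f,U}$ and then outputs $k'$ points of $X$. Let $U$ be uniformly distributed in $\mathcal O$. With probability at least $5/6$, at most*

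$$\frac{400\,k}{\tau^2n}$$

*indices are active at some $U^{-1}y$, where $y$ ranges over the $y$-blocks of the points of the calls and of the outputs.*

*Proof* We fix the internal randomness of the method. We may assume that it makes exactly $k$ calls and that $\ell>2(k+k')$.

*Step 1: a call applies one shift.* Consider a call to scenario $s$. We claim that it specifies a vector $z'\in Y$ with the following property. If $v:=U^{-1}z'$, the answer is determined by $f$, $v$ and $UR_sv$, and its $y$-block satisfies $U^{-1}y\in\operatorname{span}\{v,R_sv\}$.

If the method chooses the point, take $z':=y$. Otherwise, (5) can be solved block by block, since (7) is triangular and $K(s)$ is a product. Each block has a unique solution by strong monotonicity. The block $u$ does not depend on $f$ or $U$. Let $z_y$ be the $y$-block of $z$. The block $y$ satisfies

$$\kappa y-2\beta UR_sU^{-1}y=z':=z_y+(s-1)\sqrt\mu\,\iota u^d,$$

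where $\kappa\ge1+r$, $|y|\le1$ and $(\kappa-1-r)(1-|y|)=0$. Since $R_s^2=0$,

$$y=\kappa^{-1}z'+2\beta\kappa^{-2}UR_sv.$$

So $y$, $U^{-1}y$ and $UR_sU^{-1}y$ are determined by $z'$, $v$ and $UR_sv$. The block $\theta$ and all the criteria are then determined by $\Psi(U^{-1}y)$. This proves the claim. For an output, we take $z':=y$.

*Step 2: exposing $U$.* Let $v_1,\dots,v_{k+k'}$ be the successive vectors $U^{-1}z'$, and let $s_j$ be the scenario of the $j$-th call. Let $V_i$ be spanned by $\iota E$, by $v_1,\dots,v_i$, and by $R_{s_j}v_j$ for $j\le\min\{i,k\}$.

By Step 1, the first $i$ steps are unchanged if $U$ is composed on the right with an orthogonal map fixing $V_i$ pointwise. Hence, given these steps and $U|_{V_i}$, the map $U$ is uniform among the orthogonal extensions of $U|_{V_i}$. Consequently, $v_{i+1}$ is a known vector of $V_i$ plus a known multiple of a uniform unit vector of $V_i^\perp$. Such a unit vector can be generated by projecting and normalizing a fresh Gaussian vector. We may therefore realize the process together with independent standard Gaussian vectors $\xi_1,\dots,\xi_{k+k'}$ of $Y$, in such a way that

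$$v_i\in V_{i-1}+\mathbb R\xi_i.$$

Put $\Xi_0:=\{0\}$ and

$$\Xi_i:=\operatorname{span}\{R^j\Pi_s\xi_{i'}:1\le i'\le i,\ 0\le j\le i,\ s=1,2\},\qquad\Xi:=\Xi_{k+k'}.$$

*Step 3: the part generated from $\iota E$.* We construct subspaces $\iota E=W_0\subseteq W_1\subseteq\dots\subseteq W_k$. Each $W_i$ will be invariant under $\Pi_1$ and $\Pi_2$ and supported on the entries $0,\dots,i$, with

$$\dim W_i\le\dim W_{i-1}+1,\qquad R^*W_i\subseteq W_{i-1},\qquad V_i\subseteq W_i+\Xi_i.$$

Given $W_{i-1}$, write $v_i=p+\xi$ with $p\in W_{i-1}$ and $\xi\in\Xi_{i-1}+\mathbb R\xi_i$. Set $W_i:=W_{i-1}+\mathbb R\,R_{s_i}p$. The vector $R_{s_i}p$ is supported on entries of one parity, and $R^*R_{s_i}p=\Pi_{s_i}p\in W_{i-1}$. Both $\xi$ and $R_{s_i}\xi$ lie in $\Xi_i$. This proves the stated properties. The outputs add only Gaussian vectors, so all the points $U^{-1}y$ under consideration lie in $W_k+\Xi$.

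Whenever $W_i\ne W_{i-1}$, choose a unit vector $\varphi\in W_i$ orthogonal to $W_{i-1}$. For $j\ge1$ we have $(R^*)^j\varphi\in W_{i-1}$, hence $\sum_t\langle\varphi_t,\varphi_{t+j}\rangle=0$. If we extend $\varphi$ by zeros to an infinite sequence, its right translates are therefore orthonormal.

We now use the classical argument that bounds an inner function. For a unit vector $e\in E$, Bessel's inequality applied to the sequence $(\beta^te)_{t\ge0}$ gives

$$\sum_{j\ge0}\beta^{2j}\Big\langle\sum_t\beta^t\varphi_t,\,e\Big\rangle^2\le\sum_{t\ge0}\beta^{2t}.$$

Thus $|\sum_t\beta^t\varphi_t|\le1$, and (6) gives $|B\varphi|\le5/\sqrt n$. There are at most $k$ vectors $\varphi$. With $\nu_a:=\sum_\varphi|(B\varphi)_a|^2$, we obtain

$$\sum_{a\in A^d}\nu_a\le\frac{25k}n.\tag{10}$$

*Step 4: the Gaussian part is negligible.* Let $Y_0$ be spanned by the range of $B^*$ and by the vectors supported on the entries $0,\dots,k$. Then $W_k\subseteq Y_0$, $B=B\Pi_{Y_0}$ and $\dim Y_0\le(k+2)\dim E$.

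Let $\ell\to\infty$ with the other parameters fixed. The number of generators $R^j\Pi_s\xi_i$ of $\Xi$ stays fixed. Their squared norms have mean $\frac\ell2\dim E+O(1)$ and variance $O(\ell)$. The inner product of two distinct generators has mean $0$ and variance $O(\ell)$. The projection of a generator onto $Y_0$ has mean squared norm at most $\dim Y_0$.

After division by $(\frac\ell2\dim E)^{1/2}$, the Gram matrix of the generators thus tends to the identity, and their projections onto $Y_0$ tend to zero, in probability. For large $\ell$, with probability at least $5/6$,

$$|\Pi_{Y_0}\xi|\le\frac\tau{32}|\xi|\qquad\forall\xi\in\Xi.\tag{11}$$

The required size of $\ell$ does not depend on $f$ or on the method.

Assume (11), and let $y'=p+\xi$ with $p\in W_k$, $\xi\in\Xi$ and $|y'|\le1$. The vectors $\xi$ and $y'$ have the same component in $Y_0^\perp$, so $|\xi|\le2$ and $|\Pi_{Y_0}\xi|\le\tau/16$. It follows that $|p|\le2$ and $|B\xi|\le\tau/4$. Expanding $p$ along $\iota E$ and the vectors $\varphi$, and using (6), we get

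$$|(By')_a|\le\frac\tau4+\frac{10}{\sqrt n}+2\sqrt{\nu_a}\le\frac\tau2+2\sqrt{\nu_a}.$$

Every index active at such a point $y'$ therefore has $\nu_a>\tau^2/16$. The claim follows from (10). □

### 5.3 Optimality of the number of rounds

**Theorem 2** *For each $P\ge2$ there are $c,\eta,\varepsilon_1>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_1]$, there exist:*

- *a two-scenario information structure and constraint sets, of dimension depending on $\varepsilon$, that satisfy (B.3) with $\gamma=1$;*
- *an $\eta$-regular ordering structure with polyhedral values that satisfies (A.1) and (A.2);*
- *a family of operators $\Phi$ that satisfy (B.1), (B.2) and (B.4).*

*Every randomized scenario decomposition method that returns a Minty $\varepsilon$-solution with probability at least $2/3$ for each operator of the family needs at least $c\,N_P(\varepsilon)$ rounds in the worst case. The same holds for $\varepsilon$-solutions.*

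*Proof* We use the operators $\Phi^{f,U}$ and the ordering (8). By Lemma 5, Assumptions B hold after dividing the variables by $2$ and the operator values by $16$. Accuracy $\varepsilon$ in the rescaled problem corresponds to accuracy $32\varepsilon$ in the original one. Put $n:=\lfloor\varepsilon_0/(32\varepsilon)\rfloor$, which is large if $\varepsilon_1$ is small. Let $k$ be the largest integer such that

$$q:=\frac{400\,k}{\tau^2n}<c_d\,q_d(m),$$

and choose $\ell$ as in Lemma 7 with $k'=1$.

Suppose that a method as in the statement makes at most $k$ calls. Given access to a discrete Brouwer function $f$, draw $U$ uniformly and simulate the method on $\Phi^{f,U}$. In each call, the blocks $u$ and $y$ are computed without evaluating $f$. The rest of the answer requires $f(b(a))$ only for the indices active at $U^{-1}y$. At the end, evaluate $f(b(a))$ also for the indices active at $U^{-1}\bar y$, where $\bar y$ is the $y$-block of the output. Store all values, and abort if more than $q$ evaluations would be needed.

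By Lemma 7, the simulation aborts with probability at most $1/6$. By Lemma 6(ii), it evaluates $f$ at a zero with probability at least $2/3-1/6=1/2$. This contradicts (R3).

A round contains at most two calls, so more than $k/2$ rounds are needed. Since $k$ has order $n\,q_d(m)$, the bound follows. The last assertion holds because every $\varepsilon$-solution is a Minty $\varepsilon$-solution. □

Both parts of Theorem 1 are therefore sharp in $\varepsilon$, for every $\gamma\ge1$ and, in part (ii), for every $\eta$ that is sufficiently small in terms of $P$.

The same construction gives the cost of treating all weights at once. Call $\hat x:\Delta\to X$ an *$\varepsilon$-solution map* if $\langle\langle F_\lambda(x),x-\hat x(\lambda)\rangle\rangle\ge-\varepsilon$ for all $x\in X$ and $\lambda\in\Delta$.

**Theorem 3** *Under (B.1)–(B.3), an $\varepsilon$-solution map can be computed deterministically in $O(\varepsilon^{-P})$ rounds, with a constant depending only on $P$ and $\gamma$. For small $\varepsilon$ and in sufficiently high dimension, every randomized method that succeeds with probability at least $2/3$ needs $c\,\varepsilon^{-P}$ rounds, where $c>0$ depends only on $P$. The lower bound holds already for two scenarios and affine criteria satisfying Assumptions B with $\gamma=1$.*

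*Proof* For the upper bound, take $n:=\lceil80\gamma^2/\varepsilon\rceil$ and compute $x_n$ on an $\varepsilon/(8d)$-net of $\Delta$ with $O(\varepsilon^{-d})$ points. Let $\hat x(\lambda)$ be the value at a nearest point of the net. The claim follows from Lemma 2(i) and (2).

For the lower bound, take $f\equiv0$, so that (7) is affine. Choose $n$ and rescale as in Theorem 2. Fix $k'\ge c'n^d$ weights with mutual distances at least $4/(\tau n)$ in the maximum norm, where $c'>0$ depends only on $P$. Regard the values of $\hat x$ at these weights as the outputs. If the method succeeds, Lemma 6(i) gives $k'$ distinct active indices.

Let $k$ be the largest integer with $400k/(\tau^2n)<k'$, and choose $\ell$ as in Lemma 7. A method with at most $k$ calls then succeeds with probability at most $1/6$ for uniform $U$. Since $k$ has order $n^{d+1}=n^P$, the proof is complete. □

## 6 Multistage stochastic vector Nash equilibrium problems

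Consider $I\ge2$ players with $K(\omega)=\prod_iK_i(\omega)$, so that $X=\prod_iX_i$. Player $i$ has $P$ costs $u_{ip}(\omega,\cdot)$. Each cost is convex and differentiable in that player's strategy, and its partial gradient is Lipschitz on $K(\omega)$. Let $\mathcal U_i:X\to\mathbb R^P$ be the vector of expected costs, and let $\mathcal D_i$ be the player's ordering structure, as in Sect. 3.1. For $\lambda=(\lambda^1,\dots,\lambda^I)\in\Delta^I$, put

$$F_\lambda(\omega,y):=\Big(\sum_{p=1}^P\lambda^i_p\,\nabla_{y_i}u_{ip}(\omega,y)\Big)_{i=1}^I.$$

Rounds are defined through (5) with these operators.

**Corollary 1** *Suppose that (B.3) holds, that each $\mathcal D_i$ satisfies (A.2), and that $F_\lambda(\omega,\cdot)$ is monotone for all $\lambda$ and $\omega$. Then $O(\varepsilon^{-I(P-1)})$ rounds, with a constant depending on the game, suffice to find $\bar x\in X$ such that*

$$\mathcal U_i(x_i,\bar x_{-i})-\mathcal U_i(\bar x)+\varepsilon\mathbf 1\notin-\operatorname{int}\mathcal D_i(\bar x)\qquad\forall x_i\in X_i,\ i=1,\dots,I.$$

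*Proof* Lemma 2 uses only (B.3), the monotonicity and bounds of $F_\lambda$, and its Lipschitz continuity in $x$ and $\lambda$. These hold after rescaling. Lemma 3 uses only that the weights form a compact convex subset of $[0,1]^d$, here with $d=I(P-1)\ge2$.

Apply the proof of Theorem 1(ii) to the product of the selections given by Lemma 1. It yields $\bar x$ and weights $\lambda^i$, admissible at $\bar x$, with $\langle\langle F_\lambda(\bar x),x-\bar x\rangle\rangle\ge-\varepsilon$ on $X$. Taking $x=(x_i,\bar x_{-i})$ and using convexity gives $\langle\lambda^i,\mathcal U_i(x_i,\bar x_{-i})-\mathcal U_i(\bar x)\rangle\ge-\varepsilon$. We conclude by (1). □

As an example, consider the bicriteria Cournot model of [17] with one good and fixed capacity intervals. Let the prices be $a_t(\omega)-b_t(\omega)\sum_jx_{jt}$ with $b_t\ge0$, and let the production costs $c_{it}(\omega,\cdot)$ be convex with Lipschitz derivatives. The two criteria are the negatives of profit and revenue. If $\lambda^i\in[0,1]$ is the weight of profit, the $(i,t)$-component of $F_\lambda$ is

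$$b_t\Big(x_{it}+\sum_jx_{jt}\Big)-a_t+\lambda^ic_{it}'(x_{it}).$$

This operator is monotone for all weights. For orderings satisfying (A.2), Corollary 1 gives an approximate equilibrium in $O(\varepsilon^{-I})$ rounds. We do not claim that this order is optimal for games.

## 7 Conclusions

Progressive hedging extends to multistage stochastic vector variational inequalities with monotone criteria, fixed linearly regular constraints, and variable cones containing the nonnegative orthant. Under the hypotheses of Theorem 1, the extension uses of order $N_P(\varepsilon)$ rounds, and in high dimension no scenario decomposition method has a better worst-case order. The obstruction does not come from an irregular ordering or from a large scenario tree. It is already present for two scenarios and the explicit ordering (8).

Some questions remain open. We have not determined the exact order for $\varepsilon$-solutions of Stampacchia type when the ordering is not $\eta$-regular, for instance when the cones are moving half-spaces. The lower bounds use criteria that are not gradients, so they do not settle the complexity of vector optimization problems or of games with a variable ordering. Finally, it would be of interest to find classes of moving constraint sets for which similar bounds hold.
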